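\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vh}{\widehat{V}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}

\title{A one-sample proof of the robustness bound\\
for maximum correntropy regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bako proved that the maximum correntropy estimator for linear regression
has an explicitly bounded error, whatever the size of the outliers,
provided that they are few enough and the regressors are rich enough. We
give a short, self-contained proof of this theorem, with the same
hypotheses and constants. The pigeonhole principle supplies one sample
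that has small noise, has a small residual, and is correlated with the
estimation error. The bound is the relaxed triangle inequality at that
sample. The same sample also gives a bound that is at least as tight,
under weaker hypotheses.
\end{abstract}

\section{Introduction}
A regression estimator is robust when a small fraction of grossly wrong
measurements cannot move it far from the true parameter. Maximum
correntropy estimation \cite{Liu} pursues this goal by giving each sample
a score between $0$ and $1$, which decreases with its residual, and
maximizing the average score. Bako \cite[Theorem~8]{Bako} quantified the
resulting robustness. He obtained a deterministic error bound, valid in
every dimension and for a class of kernels containing the Gaussian and
Laplacian ones.

\paragraph{Contribution}
This note answers two questions about that theorem.
\begin{itemize}
\item How little is needed to prove it? The original proof carries the
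unknown error through estimates of sums over three classes of samples, and
then solves for it. We select a single sample and read the bound from it.
No auxiliary lemma or external result is used.
\item Does the shorter argument lose anything? It does not. It gives the
full theorem, and it shows that the condition on the data can be weakened
and that one assumption on the kernel is not needed for an explicit bound.
\end{itemize}
We keep two ideas from \cite{Bako}: comparing the estimate with the true
parameter, and counting the inliers that are correlated with the error.
For a scalar parameter and the Gaussian kernel, error bounds were proved by
Chen et al.\ \cite[Theorem~1]{Chen} and Li et al.\ \cite[Theorem~3]{Li},
who estimate the objective term by term. Our Proposition~\ref{prop:sharper}
extends their formula to vectors. Controlling an estimate through clean
samples that it must fit is a classical device in breakdown analysis
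\cite{Rousseeuw}; for bounded losses see also \cite{Huber,Yohai}. Related
results concern boundedness in probability \cite{Johansen} and state
estimation \cite{Kircher}; we do not compare proofs with these two works.
The only earlier proof of the full theorem known to us is that of
\cite{Bako}.

\paragraph{Outline}
Section~\ref{sec:pbm} fixes the model and the estimator.
Section~\ref{sec:analysis} contains the theorem, its proof and some
consequences. Section~\ref{sec:num} evaluates the bounds on an example, and
Section~\ref{sec:conclusion} concludes.

\paragraph{Notations}
The samples are indexed by $\mathbb{I}=\{1,\ldots,N\}$. We write $|S|$ for
the size of a finite set $S$, $\|\cdot\|_2$ for the Euclidean norm, and
$\R_+=[0,\infty)$.

\section{Robust regression problem}\label{sec:pbm}

\subsection{The data model}
The data $Z^N=\{(x_t,y_t)\}_{t\in\mathbb{I}}$, with $x_t\in\R^n$ and
$y_t\in\R$, satisfy
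\begin{equation}\label{eq:system}
y_t=x_t^\top\theta^o+v_t
\end{equation}
for an unknown $\theta^o\in\R^n$ and arbitrary real numbers $v_t$. No
probabilistic assumption is made. Fix $\varepsilon\ge0$. The
\emph{inliers} are the elements of
\[
I_\varepsilon^0=\{t\in\mathbb{I}:|v_t|\le\varepsilon\}.
\]

\subsection{The maximum correntropy estimator}
Let $\gamma>0$ and $\ell:\R\to\R_+$. The properties of $\ell$ assumed in
\cite{Bako} are the following, for all real $a,b$:
\begin{enumerate}
\item[P1.] $\ell(a)=0$ exactly when $a=0$;
\item[P2.] $\ell(-a)=\ell(a)$;
\item[P3.] $|a|\le|b|$ implies $\ell(a)\le\ell(b)$;
\item[P4.] $\alpha_\ell\,\ell(a)\le\ell(b)+\ell(a-b)$, for a fixed constant
$\alpha_\ell>0$.
\end{enumerate}
The maximum correntropy estimator (MCE) is the set
\[
\Psi_{\rm mce}(Z^N)=\argmax_{\theta\in\R^n}\Vh(\theta),
\qquad
\Vh(\theta)=\frac1N\sum_{t\in\mathbb{I}}e^{-\gamma\ell(y_t-x_t^\top\theta)}.
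\]
For $z\ge0$ we put $\ell^{-1}(z)=\sup\{a\ge0:\ell(a)\le z\}\in[0,\infty]$.
When $\ell$ is strictly increasing on $\R_+$, this agrees with the ordinary
inverse wherever the latter is defined.

\section{Robustness of the MCE}\label{sec:analysis}

\subsection{Data informativity}
As in \cite{Bako}, the following holds throughout.
\begin{assum}
$r_x:=\min_{t\in\mathbb{I}}\|x_t\|_2>0$.
\end{assum}
\noindent For $\alpha\in(0,1]$ and $\eta\in\R^n$, the set of samples
\emph{correlated} with $\eta$ and Bako's richness measure of
$X=[x_1\ \cdots\ x_N]$ are
\[
\mathscr{I}_\alpha(X,\eta)=
\{t\in\mathbb{I}:|x_t^\top\eta|\ge\alpha\|x_t\|_2\|\eta\|_2\},
\qquad
\rho_\alpha(X)=\frac1N\min_{\eta\in\R^n}|\mathscr{I}_\alpha(X,\eta)|.
\]
We abbreviate
\[
\rho=\rho_\alpha(X)\in[0,1],\qquad
p=|I_\varepsilon^0|/N\in[0,1],\qquad
q=e^{-\gamma\ell(\varepsilon)}\in(0,1].
\]

\subsection{Main results}

\begin{thm}[{Bako \cite[Theorem 8]{Bako}}]\label{thm:main}
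Let $\ell$ satisfy P1--P4, and let $\alpha\in(0,1]$ be such that
\begin{equation}\label{eq:cond}
\frac{\rho}{1+q}+qp>1.
\end{equation}
Then every $\theta^\star\in\Psi_{\rm mce}(Z^N)$ satisfies
\begin{equation}\label{eq:bound}
\ell\big(\alpha r_x\|\theta^\star-\theta^o\|_2\big)
\le\frac{1}{\gamma\alpha_\ell}\ln\frac1{\mu_\ell},
\qquad
\mu_\ell=\frac{1+q}{p+\rho-1}\Big[\frac{\rho}{1+q}+qp-1\Big].
\end{equation}
In particular, for $\ell$ strictly increasing on $\R_+$,
\begin{equation}\label{eq:inverse}
\|\theta^\star-\theta^o\|_2\le\frac1{\alpha r_x}\,
\ell^{-1}\Big(\frac{1}{\gamma\alpha_\ell}\ln\frac1{\mu_\ell}\Big).
\end{equation}
\end{thm}

\begin{proof}
Put $m=p+\rho-1$ and $d=1-qp\ge0$. Since $qm+d-\rho=(1-q)(1-\rho)\ge0$,
condition \eqref{eq:cond} gives $q(m-d)\ge\rho-(1+q)d>0$. The middle
expression is the numerator of $\mu_\ell$, so
\begin{equation}\label{eq:constants}
m>d\qquad\text{and}\qquad q(1-d/m)\ge\mu_\ell>0.
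\end{equation}

Let $\eta=\theta^\star-\theta^o$, and let
$s_t=y_t-x_t^\top\theta^\star=v_t-x_t^\top\eta$ be the residuals. Each
inlier contributes at least $q/N$ to $\Vh(\theta^o)$, so
$\Vh(\theta^\star)\ge\Vh(\theta^o)\ge qp$. In other words, the nonnegative
numbers $1-e^{-\gamma\ell(s_t)}$ have sum at most $Nd$. The set
$I_\varepsilon^0\cap\mathscr{I}_\alpha(X,\eta)$ has at least
$Np+N\rho-N=Nm>0$ elements, so at one of them this number is at most $d/m$.
That index $t$ satisfies
\begin{equation}\label{eq:sample}
|v_t|\le\varepsilon,\qquad
|x_t^\top\eta|\ge\alpha r_x\|\eta\|_2,\qquad
e^{-\gamma\ell(s_t)}\ge1-d/m.
\end{equation}
By P2, P3, and P4 with $a=x_t^\top\eta$ and $b=v_t$,
\[
\gamma\alpha_\ell\,\ell(\alpha r_x\|\eta\|_2)
\le\gamma\ell(v_t)+\gamma\ell(s_t)
\le\ln\frac{1}{q(1-d/m)}
\le\ln\frac1{\mu_\ell}.
\]
This is \eqref{eq:bound}, and \eqref{eq:inverse} follows from the
definition of $\ell^{-1}$.
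\end{proof}

Let us compare this with the proof in \cite{Bako}. There, the objective is
split into inliers and outliers, P4 is inserted in every inlier term, and
the inlier sum is split again according to $\mathscr{I}_\alpha(X,\eta)$.
The pieces are bounded separately and recombined. The resulting inequality
involves $\eta$ both in an exponential and in a cardinality, so a sign
argument is needed to eliminate the cardinality before solving for the
exponential. Here one use of the pigeonhole principle replaces these steps,
and P4 is applied to a single pair of numbers.

The comparison also explains the form of $\mu_\ell$. Applying P4 to the
inliers that are not correlated with $\eta$ bounds their scores by $1/q$,
although no score exceeds $1$. This costs exactly the term $(1-q)(1-\rho)$
in the first line of our proof, which we discard only to recover the
published constant. Keeping it, and using the ordinary triangle inequality
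in place of P4, gives the next statement.

\begin{prop}\label{prop:sharper}
Let $\ell$ satisfy P1--P3, and let $\alpha\in(0,1]$ be such that
\begin{equation}\label{eq:weak}
\rho+(1+q)p>2.
\end{equation}
Then every $\theta$ with $\Vh(\theta)\ge qp$, and in particular every
element of $\Psi_{\rm mce}(Z^N)$, satisfies
\begin{equation}\label{eq:sharper}
\|\theta-\theta^o\|_2\le\frac{1}{\alpha r_x}
\Big[\varepsilon+\ell^{-1}\Big(\frac1\gamma\ln\frac1\nu\Big)\Big],
\qquad
\nu=1-\frac{1-qp}{p+\rho-1}.
\end{equation}
Under the hypotheses of Theorem~\ref{thm:main}, condition \eqref{eq:weak}
holds and the bound \eqref{eq:sharper} is no larger than
\eqref{eq:inverse}.
\end{prop}

\begin{proof}
Condition \eqref{eq:weak} says that $m>d$, and $\nu=1-d/m$. The derivation
of \eqref{eq:sample} used only $m>0$ and $\Vh(\theta^\star)\ge qp$, so it
applies to $\theta$. At the selected index,
\[
\alpha r_x\|\theta-\theta^o\|_2\le|v_t|+|s_t|
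\le\varepsilon+\ell^{-1}\big(\gamma^{-1}\ln(1/\nu)\big).
\]
Under the hypotheses of the theorem, \eqref{eq:constants} gives
\eqref{eq:weak} and $q\nu\ge\mu_\ell$. For any $a\ge0$ with
$\gamma\ell(a)\le\ln(1/\nu)$, P4 then gives
$\gamma\alpha_\ell\ell(\varepsilon+a)\le\ln(1/(q\nu))\le\ln(1/\mu_\ell)$.
Hence $\varepsilon+a\le\ell^{-1}\big(\ln(1/\mu_\ell)/(\gamma\alpha_\ell)\big)$,
and we take the supremum over $a$.
\end{proof}

\subsection{Laplacian and Gaussian kernels}
The Laplacian kernel has $\ell(a)=|a|$ and $\alpha_\ell=1$. The Gaussian
kernel has $\ell(a)=a^2$ and $\alpha_\ell=1/2$, because
$a^2\le2b^2+2(a-b)^2$. We obtain the following bounds on
$\alpha r_x\|\theta^\star-\theta^o\|_2$. The first column of bounds is
\cite[Corollaries 11 and 12]{Bako}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & under \eqref{eq:cond} & under \eqref{eq:weak}\\
\hline
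Laplacian & $\gamma^{-1}\ln(1/\mu_\ell)$
          & $\varepsilon+\gamma^{-1}\ln(1/\nu)$\\
Gaussian  & $\sqrt{2\gamma^{-1}\ln(1/\mu_\ell)}$
          & $\varepsilon+\sqrt{\gamma^{-1}\ln(1/\nu)}$\\
\hline
\end{tabular}
\end{center}
For $n=1$ and $\alpha=1$ we have $\rho=1$ and $\nu=q-(1-p)/p$. The last
entry of the table is then the formula found in \cite{Chen,Li}.

\subsection{A remark on noisy regressors}
Suppose that the estimator is given $\bar x_t=x_t+w_t$ in place of $x_t$.
As observed in \cite{Bako}, equation \eqref{eq:system} still holds with
regressors $\bar x_t$ and noise $v_t-w_t^\top\theta^o$. Both results above
therefore apply, with $r_x$, $\rho$ and $p$ computed from these quantities.

\section{Numerical illustration}\label{sec:num}
Take $\gamma\ell(\varepsilon)=0.2$ and $p=\rho=0.8$, the values used in
\cite[Figure~3]{Bako}. Then $\mu_\ell\approx0.288$ and $\nu\approx0.425$.
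Passing from \eqref{eq:inverse} to \eqref{eq:sharper} lowers the bound on
$\alpha r_x\|\theta^\star-\theta^o\|_2$ from about $6.23\,\varepsilon$ to
$5.28\,\varepsilon$ for the Laplacian kernel, and from about
$3.53\,\varepsilon$ to $3.07\,\varepsilon$ for the Gaussian kernel. For the
same $q$ and $\rho$, the admissible proportion of outliers rises from about
$31.6\%$ under \eqref{eq:cond} to about $34.0\%$ under \eqref{eq:weak}.
These gains are modest, and we do not claim that \eqref{eq:sharper} is
optimal.

\section{Conclusion}\label{sec:conclusion}
An estimate that scores as well as the true parameter cannot fit badly all
the inliers that are correlated with its error, and one well-fitted such
inlier bounds the error. This observation proves Bako's theorem in full. It
also yields an explicit bound without P4, under a weaker condition on the
data.

\end{document}
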